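\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tinf}{T_{\mathrm{inf}}}
\newcommand{\THO}{T_{\mathrm{HO}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lloc}{L^2_{\mathrm{loc}}(\R)^n}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\renewcommand{\epsilon}{\varepsilon}
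\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Minimal time for the exact controllability of one-dimensional hyperbolic systems with partly coinciding speeds: dependence on the internal coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one-dimensional linear hyperbolic systems controlled from one side, with nonvanishing Lipschitz speeds and a boundary coupling of full row rank. Hu and Olive proved that the minimal time of exact controllability is independent of the internal coupling if speeds that meet are identical. Without this assumption, we determine, up to an additive constant, all the functions that this time can describe along a segment of couplings. They are the nonnegative functions that exceed each positive level at only finitely many points, such as Thomae's function. All of them occur for $3\times3$ systems. That no other function occurs follows from a substitute for the analytic Fredholm alternative which requires no compactness.
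\end{abstract}

\section{Introduction and main results}

This article deals with the time needed to control, from one end of the interval, the hyperbolic system
\begin{equation}\label{syst}
\left\{\begin{array}{l}
\partial_t y(t,x)=\Lambda(x)\partial_x y(t,x)+M(x)y(t,x),\\
y_+(t,0)=Qy_-(t,0),\quad y_-(t,1)=u(t),\\
y(0,x)=y^0(x),
\end{array}\right.
\qquad t>0,\ x\in(0,1).
\end{equation}
The state $y=(y_+,y_-)$ takes values in $\R^p\times\R^m$, with $p,m\ge1$ and $n=p+m$, and $u$ is the control. We call $M\in L^\infty(0,1)^{n\times n}$ the internal coupling and $Q\in\R^{p\times m}$ the boundary coupling. Throughout the paper, $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$ is Lipschitz continuous and
\begin{equation}\label{standing}
\lambda_1,\ldots,\lambda_p<0<\lambda_{p+1},\ldots,\lambda_n\ \text{ on }[0,1],\qquad \rank Q=p.
\end{equation}
In particular, speeds of the same sign may touch or cross.

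System \eqref{syst} is \emph{exactly controllable in time $T$} if any $y^0\in L^2(0,1)^n$ can be steered to any $y^1\in L^2(0,1)^n$ at time $T$ by some $u\in L^2(0,T)^m$. The infimum of such times is the \emph{minimal time} $\Tinf(\Lambda,M,Q)$. It is finite under \eqref{standing} (Remark \ref{rem finite}).

The search for this time goes back to Russell \cite{Rus78}, and the case of diagonal $M$ was settled by Weck \cite{Wec82}. Russell worked with ordered speeds,
\begin{equation}\label{order}
\lambda_1\le\cdots\le\lambda_p<0<\lambda_{p+1}\le\cdots\le\lambda_n\quad\text{on }[0,1],
\end{equation}
of constant multiplicity:
\begin{equation}\label{russell}
\lambda_i(x)=\lambda_j(x)\text{ for some }x\in[0,1]\quad\Longrightarrow\quad\lambda_i=\lambda_j\text{ on }[0,1].
\end{equation}
For distinct speeds and generic $Q$, Coron and Nguyen \cite{CN19} showed, by the analytic Fredholm theorem, that the system with coupling $\gamma M$ is exactly controllable in the minimal time of the uncoupled system for all $\gamma$ outside a discrete set. Hu and Olive \cite{HO21} then proved that, under \eqref{order} and \eqref{russell}, we have $\Tinf(\Lambda,M,Q)=\THO$ for \emph{every} $M$, where
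\begin{equation}\label{THO}
\THO=\max_{1\le i\le p}\left\{T_{p+1},\ T_i+T_{p+c_i(Q)}\right\},\qquad T_i=\int_0^1\frac{dx}{|\lambda_i(x)|},
\end{equation}
and the $c_i(Q)$ are the pivot columns of a Gaussian elimination on $Q$. They first show that the system with $M=0$ is exactly controllable in time $T$ if and only if $T\ge\THO$. This step \cite[Theorem 3.1]{HO21} does not need \eqref{russell}. They then use \eqref{russell} to show that, after a change of unknown, $M$ perturbs the input map by a compact operator, and they conclude with the compactness-uniqueness theorem of \cite{DO18}.

Assumption \eqref{russell} can be replaced by the condition of \cite{NRL86} that $M$ does not couple two components whose speeds meet, but it cannot simply be dropped. In \cite[Appendix C]{HO21} two speeds agree on an interval, $\THO=3$, and one particular coupling raises the minimal time to $4$. The recent survey \cite[Theorem 4.1 and Remark 4.4]{HO26} records the same theorem and the same counterexample.

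A single counterexample does not tell how much of the independence of $M$ is lost. The minimal time might vary continuously with $M$, or stay above $\THO$ on an open set of couplings, or take only finitely many values given by formulas like \eqref{THO}. Our main result describes everything that can happen along a segment of couplings.

\begin{theorem}\label{thm main}
Let $\tau:[0,1]\to[0,+\infty)$ satisfy $\inf\tau=0$. The following properties are equivalent.
\begin{enumerate}[(i)]
\item There exist $\Lambda$ and $Q$ satisfying \eqref{standing}, couplings $M_0,M_1\in L^\infty(0,1)^{n\times n}$ and a constant $c$ such that
$$\Tinf(\Lambda,M_0+\gamma M_1,Q)=c+\tau(\gamma),\qquad\forall\gamma\in[0,1].$$
\item For every $\epsilon>0$, the set $\{\gamma\in[0,1]:\tau(\gamma)\ge\epsilon\}$ is finite.
\end{enumerate}
\end{theorem}

For instance, (ii) holds for Thomae's function $\vartheta$, which equals $1/q$ at an irreducible fraction of denominator $q$ and $0$ at irrational numbers. It fails for every nonconstant continuous function.

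Each implication comes from a more precise statement. For (ii) $\Rightarrow$ (i), three equations are enough, all the assumptions of \cite{HO21} except \eqref{russell} can be kept, and $\gamma$ can be the strength of a damping term in one equation.

\begin{theorem}\label{thm real}
Let $r\ge1$ be an integer, $p=1$, $m=2$ and $Q=(1\ \ 0)$. There exist $\Lambda$ of class $C^r$ satisfying \eqref{order}, a nonnegative $\beta\in C^\infty([0,1])$ and a constant $B$ with the following property. For every $\tau:\R\to[0,1)$ such that $\{\tau\ge\epsilon\}$ is finite for all $\epsilon>0$, there exists $M_0\in C^\infty([0,1])^{3\times3}$ such that
$$\Tinf\big(\Lambda,\ M_0-\gamma\diag(0,\beta,0),\ Q\big)=B+\tau(\gamma),\qquad\forall\gamma\in\R.$$
\end{theorem}

The implication (i) $\Rightarrow$ (ii) follows from a result that holds for any finite number of parameters. Given $M_0,\ldots,M_d\in L^\infty(0,1)^{n\times n}$, we write
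$$M^\gamma=M_0+\gamma_1M_1+\cdots+\gamma_dM_d.$$
An entire function $F$ on $\C^d$ is of \emph{exponential type} if $|F(\gamma)|\le Ce^{C|\gamma|}$ for some $C$.

\begin{theorem}\label{thm alt}
Assume \eqref{standing}. Let $\gamma^0\in\R^d$ be such that \eqref{syst} with coupling $M^{\gamma^0}$ is exactly controllable in time $T_0$, and let $T>T_0$. Then there exists an entire function $F$ on $\C^d$, of exponential type and with $F(\gamma^0)=1$, such that \eqref{syst} with coupling $M^\gamma$ is exactly controllable in time $T$ whenever $\gamma\in\R^d$ and $F(\gamma)\ne0$.
\end{theorem}

The following is therefore what remains of the theorem of Hu and Olive for arbitrary speeds.

\begin{corollary}\label{cor}
Assume \eqref{standing}.
\begin{enumerate}[(i)]
\item For every $T$, the set $\{\gamma\in\R^d:\Tinf(\Lambda,M^\gamma,Q)\ge T\}$ is the set of common real zeros of a family of entire functions of exponential type.
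\item The function $M\mapsto\Tinf(\Lambda,M,Q)$ attains its infimum over $L^\infty(0,1)^{n\times n}$, and it does so on a dense $G_\delta$ set.
\item If \eqref{order} holds, then for every $M$ and every $T>\THO$, the system with coupling $\gamma M$ is exactly controllable in time $T$ for all $\gamma\in\R$ outside a locally finite set, which has $O(R)$ points in $[-R,R]$ as $R\to+\infty$.
\end{enumerate}
\end{corollary}

In Theorem \ref{thm real} the speeds agree on infinitely many intervals. Our last result shows that two intervals already make the result of \cite{CN19} fail, and rule out any formula that is continuous in the speeds.

\begin{theorem}\label{thm two}
Let $p=m=2$ and $Q=\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$. There exist $M\in C^\infty([0,1])^{4\times4}$ and speeds $\Lambda_\alpha$, $0<\alpha<1/2$, which are $C^\infty$ in $(\alpha,x)$, satisfy \eqref{order}, are pairwise distinct outside two fixed intervals, and have $T_1=T_4=1$, $T_2=T_3=2$ and $\THO=3$, such that:
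\begin{enumerate}[(i)]
\item If $\alpha$ is irrational, the system with coupling $\gamma M$ is exactly controllable in time $3$ if and only if $|\gamma|<1$.
\item For every $\alpha\in(0,1/2)$, we have $\Tinf(\Lambda_\alpha,M,Q)=3+\vartheta(\alpha)$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Theorem \ref{thm two} (i), one cannot take $T=T_0$ in Theorem \ref{thm alt}. The bound $O(R)$ in Corollary \ref{cor} is also sharp. Indeed, the coupling $M$ of \cite[Appendix C]{HO21} acts through a rotation of angle $\pi/2$, and the computation made there applies to $\gamma M$ for every odd integer $\gamma$. Finally, $n=3$ is the smallest possible size in Theorem \ref{thm real}, since \eqref{russell} is automatic for $n=2$.
\end{remark}

\begin{remark}
Under \eqref{order}, the generic time of Corollary \ref{cor} (ii) is at most $\THO$. It can be smaller: in Theorem \ref{thm real} we will have $B>1$ and $\THO=2B-1$. We do not give a formula for this generic time. We also leave open whether one can take $r=\infty$ in Theorem \ref{thm real}, and what the exact analogue of Theorem \ref{thm main} is for $d\ge2$.
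\end{remark}

\begin{remark}
Several ideas below are borrowed from other subjects. Lemma \ref{lem limit} is an instance of the method of limit operators \cite{RRS04}. Counting functions concentrated in time and frequency is the method of Landau \cite{Lan67}. The passage from logarithmic poles to an analytic set is due to Bombieri \cite{Bom70}, and Corollary \ref{cor} (i) is modelled on Siu's theorem \cite{Siu74}. Circle rotations arise from truncated difference operators, as they do in Appendix \ref{app two}, in the factorization of triangular almost periodic matrices \cite{BKS02} and in the controllability of difference equations with two delays \cite{CMS20}.
\end{remark}

Section \ref{sect abst} rewrites the observability problem in terms of convolutions with measures. Theorem \ref{thm real} is proved in Section \ref{sect real}. Section \ref{sect alt} contains the proofs of Theorem \ref{thm alt}, Corollary \ref{cor} and Theorem \ref{thm main}. An auxiliary estimate and the proof of Theorem \ref{thm two} are given in the appendices.

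\section{Abstract setting}\label{sect abst}

From now on functions are complex valued, which does not affect the controllability of a system with real coefficients. We write $H=L^2(0,1)^n$, $\norm{\cdot}_L$ for the norm of $L^2(-L,L)^n$, and
$$\ell=\max_{1\le i\le n}\norm{1/\lambda_i}_{L^\infty(0,1)}.$$
After reversing time and multiplying the unknown by $\Lambda$, the adjoint equation of \eqref{syst} reads
\begin{equation}\label{adj}
\partial_xz+\Lambda(x)^{-1}\partial_tz=G(x)z,\qquad G=(g_{ij})=M^\top\Lambda^{-1}.
\end{equation}
To a solution $z$ we associate the traces
$$w=z(\cdot,1),\qquad h=z_-(\cdot,0)+Q^\top z_+(\cdot,0).$$
By duality (see \cite[Section 2]{HO21}), \eqref{syst} is exactly controllable in time $T$ if and only if
\begin{equation}\label{obs}
\norm{z(0,\cdot)}_H\le C\norm{w_-}_{L^2(0,T)}
\end{equation}
for some $C$ and all solutions of \eqref{adj} on $t>0$ with $w_+=0$ and $h=0$.

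We shall extend these solutions to negative times. Solutions are understood along the characteristics, in $C^0(\R;H)\cap C^0([0,1];\Lloc)$. For an $m\times n$ matrix $b$ of compactly supported finite measures, $w\in\Lloc$ and $0\le T\le L$, we set
$$\cR_{T,L}(w;b)=\norm{w_+}_{L^2(0,L)}+\norm{b*w}_{L^2(0,L)}+\norm{w_-}_{L^2(-L,T)}+\norm{Q(b*w)}_{L^2(-L,0)}.$$
We denote by $\cN_T(b)$ the space of those $w$ for which this quantity vanishes for all $L\ge T$, that is,
$$w_+=0\text{ and }b*w=0\text{ for }t>0,\qquad w_-=0\text{ for }t<T,\qquad Q(b*w)=0\text{ on }\R.$$

\begin{lemma}\label{lem wp}
Let $M$ be bounded, possibly complex valued.
\begin{enumerate}[(i)]
\item Every $w\in\Lloc$ is the trace of a unique solution $z$ of \eqref{adj}. The state $\cZ_Mw=z(0,\cdot)$ depends only on $w|_{(-\ell,\ell)}$, and $\norm{\cZ_Mw}_H\le C\norm{w}_\ell$. Moreover $h=b_M*w$, where $b_M$ is a matrix of finite measures supported in $[-\ell,\ell]$.
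\item The map $\cZ_M:\cN_0(b_M)\to H$ is bijective. Its inverse $\cE_M$ satisfies $\norm{\cE_Mz^0}_L\le Ce^{CL}\norm{z^0}_H$ for all $L>0$, and
\begin{equation}\label{energy}
\norm{w-\cE_M\cZ_Mw}_L\le C_L\,\cR_{0,L}(w;b_M),\qquad\forall w\in\Lloc.
\end{equation}
\item For fixed $L\ge\ell$, the operators $\cZ_M:L^2(-L,L)^n\to H$ and $\cE_M:H\to L^2(-L,L)^n$ are entire functions of $M$, with norms at most $C\exp(C\norm{M}_{L^\infty})$ for some $C$ independent of $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
~
\begin{enumerate}[1)]
\item Integrating \eqref{adj} along the characteristics from $x=1$ and iterating, we obtain, with $x_{k+1}=1$,
$$z_{i_0}(t,x_0)=\sum_{k\ge0}(-1)^k\sum_{i_1,\ldots,i_k}\ \int\limits_{x_0<\cdots<x_k<1}\prod_{j=1}^kg_{i_{j-1}i_j}(x_j)\ w_{i_k}\Big(t+\sum_{j=0}^k\int_{x_j}^{x_{j+1}}\frac{dx}{\lambda_{i_j}(x)}\Big)\,dx_1\cdots dx_k.$$
The shift in the argument of $w$ has modulus at most $\ell$, and its derivative in $x_0$ is $-1/\lambda_{i_0}(x_0)$. For fixed $x_0$, the term of order $k$ is thus the convolution of $w$ with a measure of mass at most $C(C\norm{M}_{L^\infty})^k/k!$. For $t=0$, Minkowski's inequality gives the same bound for its norm from $L^2(-\ell,\ell)^n$ to $H$. This term is a homogeneous polynomial of degree $k$ in $M$. We get (i), and (iii) for $\cZ_M$.

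\item For $t>0$, we prescribe $z(0,\cdot)$, $w_+$ and $h$. For $t<0$, we prescribe $z(0,\cdot)$, $w_-$ and $Qh$. Since $\rank Q=p$, the last condition reads
$$z_+(\cdot,0)=(QQ^\top)^{-1}\big(Qh-Qz_-(\cdot,0)\big).$$
In both directions of time, the incoming components are given in terms of the outgoing ones and of the data. Such problems are well posed in $L^2$, with $L^2$ traces and at most exponential growth (see \cite[Appendix A]{BC16} and \cite[Appendix A]{CHOS21}). Solving them with zero boundary data defines $\cE_M$. Inequality \eqref{energy} is their a priori estimate for the solution with trace $w-\cE_M\cZ_Mw$, which vanishes at $t=0$. Finally, iterating Duhamel's formula around $M=0$ on $(0,L)$ and on $(-L,0)$ expands $\cE_M$ into homogeneous polynomials in $M$ with the same factorial bounds as above. \qedhere
\end{enumerate}
\end{proof}

Thus \eqref{obs} says that the operator
$$\cO_{M,T}:z^0\in H\longmapsto(\cE_Mz^0)_-\in L^2(0,T)^m$$
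is bounded from below. In particular, exact controllability in time $T$ implies $\cN_T(b_M)=\{0\}$.

\begin{remark}\label{rem finite}
Inequality \eqref{obs} always holds for $T=2\ell$. Indeed, Lemma \ref{lem wp} (i), translated in time, bounds $z(\ell,\cdot)$ by $\norm{w_-}_{L^2(0,2\ell)}$, and the backward problem of step 2) then bounds $z(0,\cdot)$.
\end{remark}

The condition $\cN_T(b_M)=\{0\}$ does not take high frequencies into account. For a measure $\mu$ and $\xi\in\R$, let $\mu^\xi=e^{-i\xi t}\mu$. We have $b^\xi*(e^{-i\xi t}w)=e^{-i\xi t}(b*w)$, whence
\begin{equation}\label{modul}
\cR_{T,L}(e^{i\xi t}v;b)=\cR_{T,L}(v;b^\xi).
\end{equation}
Let $\mu$ be a finite measure with compact support. Any real sequence has a subsequence $(\xi_j)$ such that $e^{-i\xi_jt}$ converges weakly-$*$ in $L^\infty(|\mu|)$ to some $\chi$. Then $\mu^{\xi_j}$ converges weakly-$*$ to $\mu'=\chi\mu$, and we say that $\mu'$ is the \emph{limit of $\mu$ along $(\xi_j)$}. Matrices of measures are treated entry by entry. At each atom $t$ of $\mu$ we have $e^{-i\xi_jt}\to\chi(t)$, so that $|\chi(t)|=1$. Consequently:
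\begin{enumerate}[(a)]
\item the atomic part of $\mu^{\xi_j}-\mu'$ tends to $0$ in total variation;
\item if $\mu$ is purely atomic, then $\supp\mu'=\supp\mu$.
\end{enumerate}

\begin{lemma}\label{lem limit}
Assume that \eqref{syst} is not exactly controllable in time $T$, and let $0<T'<T$. Then there exist a limit $b'$ of $b_M$ along some sequence $(\xi_j)$ and a continuous $v\in\cN_{T'}(b')$ with $\norm{v}_{\ell+1}=1$.
\end{lemma}

\begin{proof}
There are $w^j\in\cN_0(b_M)$ with $\norm{\cZ_Mw^j}_H=1$ and $\|w^j_-\|_{L^2(0,T)}\le1/j$. By Lemma \ref{lem wp}, there are positive constants $c,C,\omega$, independent of $j$, such that $\norm{w^j}_\ell\ge c$ and $\int_\R e^{-\omega|t|}|w^j|^2\,dt\le C$.

Let $a=\min\{1,T-T'\}$, let $\rho\in C^\infty_c(-a,0)$ be nonzero, and set $v^{j,\xi}=\rho*(e^{-i\xi t}w^j)$. The value of this function at $t$ involves only $w^j|_{(t,t+a)}$. Hence
\begin{equation}\label{exact cond}
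v^{j,\xi}_+=0\text{ and }b_M^\xi*v^{j,\xi}=0\text{ for }t>0,\qquad Q(b_M^\xi*v^{j,\xi})=0\text{ on }\R.
\end{equation}
By Plancherel's theorem,
$$\int_\R|v^{j,\xi}(t)|^2\,d\xi=2\pi\int_\R|\rho(t-s)|^2|w^j(s)|^2\,ds,$$
and the same identity holds for $\partial_tv^{j,\xi}$ with $\rho'$ in place of $\rho$. Therefore $\int_\R\norm{v^{j,\xi}}_{\ell+1}^2d\xi$ is bounded from below by a positive constant, while the integral in $\xi$ of
$$X_j(\xi)=\int_\R e^{-\omega|t|}\left(|v^{j,\xi}|^2+|\partial_tv^{j,\xi}|^2\right)dt+j^2\int_{-\infty}^{T'}|v^{j,\xi}_-|^2\,dt$$
is bounded from above, both uniformly in $j$. We can thus find $C'$ and $\xi_j\in\R$ with $X_j(\xi_j)<C'\norm{v^{j,\xi_j}}_{\ell+1}^2$ for all $j$.

The functions $v^{j,\xi_j}/\norm{v^{j,\xi_j}}_{\ell+1}$ are then bounded in $H^1_{\mathrm{loc}}(\R)^n$. Along a subsequence, they converge locally uniformly to some $v$ with $\norm{v}_{\ell+1}=1$, and $b_M$ has a limit $b'$. The last term of $X_j$ gives $v_-=0$ for $t<T'$, and \eqref{exact cond} passes to the limit.
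\end{proof}

\section{Systems with a prescribed minimal time}\label{sect real}

In this section we prove Theorem \ref{thm real}. The idea is the following. On an interval where two speeds agree, a coupling transfers a wave from one component to the other without smoothing it. This creates a new travel time across the domain. The amplitude of the transfer is a Laplace transform in $\gamma$, which can be made to vanish on any prescribed finite set. The regularity of the speeds confines the available travel times to a thin Cantor set, so we put several such devices in series.

We shall use Titchmarsh's theorem: $\min\supp(\mu*\nu)=\min\supp\mu+\min\supp\nu$ for nonzero compactly supported measures $\mu,\nu$ on $\R$.

\subsection{Construction of the coefficients}

\begin{enumerate}[1)]
\item \emph{A staircase.} Fix an integer $B>4^{r+1}$ and let $N=B-1$. For a word $e\in\{0,1\}^k$, $k\ge0$, set $x_e=3\sum_{j=1}^ke_j4^{-j}$ and $J_e=[x_e,x_e+4^{-k}]$. The first and last quarters of $J_e$ are $J_{e0}$ and $J_{e1}$. Take a nonnegative $\rho\in C_c^\infty(1/2,3/4)$ of integral $1$, and define $\psi_0$ by $\psi_0(0)=0$ and
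$$\psi_0'(x)=\Big(1-\frac2B\Big)\sum_{k\ge0}\Big(\frac4B\Big)^k\sum_{e\in\{0,1\}^k}\rho\big(4^k(x-x_e)\big).$$
The terms have disjoint supports and $4^{r+1}<B$, so the series in $k$ converges in $C^r(\R)$. The function $\psi_0$ increases by $B^{-k}$ on $J_e$, hence by $1$ on $[0,1]$. On the second quarter of $J_e$, which we call the \emph{plateau} $e$, it is constant and equal to
$$t_e=N\sum_{j=1}^ke_jB^{-j}+B^{-k-1}>0.$$
Let $\mathcal C$ be the Cantor set of the numbers $N\sum_{j\ge1}e_jB^{-j}$ with $e_j\in\{0,1\}$. Then $t_e$ is the point of $\mathcal C$ with digits $e0111\ldots$, so the $t_e$ are distinct. Moreover,
\begin{equation}\label{approx}
t=\inf\{t_e:t_e\ge t\},\qquad\forall t\in\mathcal C\setminus\{1\}.
\end{equation}
Indeed, if $t$ has a last digit $0$, it is one of the $t_e$. Otherwise, it suffices to take the words that precede its digits $0$.

\item \emph{The speeds.} Choose $2N$ disjoint closed intervals of positive length in $(0,1]$, in the order $I_1,I_1',\ldots,I_N,I_N'$, with $1\in I_N'$. Let $\psi'$ be zero outside the $I_i$ and, on each $I_i$, the derivative of $\psi_0$ composed with the increasing affine map from $I_i$ onto $[0,1]$. Thus $\psi$ increases by $1$ on each $I_i$. We set
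$$\Lambda=\diag\Big(-\frac1N,\ \frac1{1+\psi'},\ 1\Big).$$
This matrix is of class $C^r$ and satisfies \eqref{order}, with $T_1=N$, $T_2=B$ and $T_3=1$. We fix a smooth $\beta\ge0$ equal to $1$ on the $I_i$ and to $0$ on the $I_i'$. We also fix a smooth $\omega$, supported in the interiors of the $I_i'$, with integral $\pi/2$ on each of them.

\item \emph{The coupling.} Let $\tau$ be as in the theorem. For each $\gamma$, choose an expansion $\tau(\gamma)/N=\sum_{j\ge1}a_j(\gamma)B^{-j}$ with $a_j(\gamma)\in\{0,\ldots,N\}$, and set
$$\tau_i(\gamma)=N\sum_{j:\ a_j(\gamma)\ge i}B^{-j},\qquad1\le i\le N.$$
Then $\tau=\tau_1+\cdots+\tau_N$, and $\tau_i$ takes its values in $\mathcal C\setminus\{1\}$. Since $\tau_i\le\tau$, the set $\{\tau_i>t_e\}$ is finite. Let $P_{i,e}$ be a real polynomial whose real zeros are exactly the points of this set.

Let $\rho_{i,e}\ge0$ be a nonzero smooth function supported in the interior of the copy of the plateau $e$ in $I_i$. We choose $\epsilon_{i,e}>0$ so small that
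$$f=\sum_{i,e}\epsilon_{i,e}P_{i,e}(\partial_x)\rho_{i,e}$$
converges absolutely in every $C^k([0,1])$, and we define $M_0$ by
$$M=M_0-\gamma\diag(0,\beta,0)=\begin{pmatrix}0&0&0\\0&-\gamma\beta&f-\omega\\0&\omega&0\end{pmatrix}.$$

\item \emph{The measure $b_M$.} Fix $\gamma\in\R$. We have $z_1(t,0)=w_1(t-N)$. Since $(f-\omega)\psi'=0$, the functions $\zeta_k(t,x)=z_k(t+x,x)$, $k=2,3$, solve
$$\partial_x\zeta_2+\psi'\partial_t\zeta_2=-\gamma\beta(1+\psi')\zeta_2+\omega\zeta_3,\qquad\partial_x\zeta_3=(f-\omega)\zeta_2.$$
Let $s_0=0$ and $s_i=\max I_i'$. Between $s_{i-1}$ and $I_i'$ we have $\omega=0$, and this system is triangular. Across $I_i'$ it multiplies $(\zeta_2,\zeta_3)^\top$ by $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Writing $\delta_t$ for the Dirac mass at $t$, we find that the passage from $s_{i-1}$ to $s_i$ is the convolution with
$$\Phi_i=\begin{pmatrix}0&1\\-1&0\end{pmatrix}\begin{pmatrix}\kappa_i\delta_1&0\\\nu_i&\delta_0\end{pmatrix}=\begin{pmatrix}\nu_i&\delta_0\\-\kappa_i\delta_1&0\end{pmatrix},$$
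where $\kappa_i>0$ and
$$\nu_i=\int_{I_i}f(x)\exp\Big(-\gamma\int_{s_{i-1}}^x\beta(1+\psi')\Big)\,\delta_{\psi(x)-\psi(s_{i-1})}\,dx.$$
On each plateau, the exponential is a positive multiple of $e^{-\gamma x}$, and integration by parts gives
$$\int e^{-\gamma x}P_{i,e}(\partial_x)\rho_{i,e}\,dx=P_{i,e}(\gamma)\int e^{-\gamma x}\rho_{i,e}\,dx.$$
Hence $\nu_i$ is purely atomic, and its atoms are exactly the $t_e$ with $t_e\ge\tau_i(\gamma)$. By \eqref{approx}, we get $\min\supp\nu_i=\tau_i(\gamma)$.

We have $w_-=\Phi*z_-(\cdot,0)$, where $\Phi=\delta_1*\Phi_N*\cdots*\Phi_1$ is purely atomic. Each $\Phi_i$ is supported in $[0,1]$ and has determinant $\kappa_i\delta_1$. Therefore $\Phi$ has a convolution inverse $\Psi$ supported in $[-B,0]$, and
\begin{equation}\label{b example}
b_M*w=\Psi*w_-+Q^\top\delta_N*w_1.
\end{equation}
Modulo measures supported in $[1,+\infty)$, the first column of $\Phi_N*\cdots*\Phi_1$ is $(\nu_N*\cdots*\nu_1,\,0)^\top$. Since $\sum_i\tau_i(\gamma)=\tau(\gamma)<1$, Titchmarsh's theorem yields
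\begin{equation}\label{first arrival}
\min\supp\big(\delta_N*\Phi Q^\top\big)=B+\tau(\gamma).
\end{equation}
\end{enumerate}

\subsection{Sufficient condition}

Let $T>T'>B+\tau(\gamma)$, and suppose that the system is not exactly controllable in time $T$. Take $b'$, $(\xi_j)$ and $v$ from Lemma \ref{lem limit}. After a further extraction, $\Phi$ and $\Psi$ have limits $\Phi'$ and $\Psi'$ along $(\xi_j)$, and $e^{-i\xi_jN}\to\sigma$ with $|\sigma|=1$. The Fourier transforms converge pointwise, so $\Phi'$ is the inverse of $\Psi'$. By \eqref{b example},
$$b'*v=\Psi'*v_-+\sigma Q^\top\delta_N*v_1.$$
The first term vanishes for $t\le0$, because $v_-=0$ for $t<T'$ and $T'>B$. Since $Q(b'*v)=0$ and $QQ^\top=1$, the second term vanishes there too. Thus $v_1$ is supported in $[-N,0]$ and $b'*v=0$ on the whole line, that is,
$$v_-=-\sigma\,\delta_N*\Phi'Q^\top*v_1.$$
In particular $v_1\ne0$. By property (b), the entries of $\Phi'$ have the same supports as those of $\Phi$. Titchmarsh's theorem and \eqref{first arrival} then give
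$$\min\supp v_-=B+\tau(\gamma)+\min\supp v_1<T',$$
a contradiction. Hence the system is exactly controllable in every time $T>B+\tau(\gamma)$.

\subsection{Necessary condition}

Let $0<T<B+\tau(\gamma)$. Take a nonzero $w_1\in L^2(\R)$ supported in $(T-B-\tau(\gamma),0)$, and let $w_-=-\delta_N*\Phi Q^\top*w_1$. Then $b_M*w=0$ by \eqref{b example}, and $w_-=0$ for $t<T$ by \eqref{first arrival}. Thus $\cN_T(b_M)\ne\{0\}$, and the system is not exactly controllable in time $T$. This proves Theorem \ref{thm real}. \qed

\section{Analytic semicontinuity of the minimal time of control}\label{sect alt}

\subsection{Idea of the proof and preliminary results}

Without \eqref{russell}, the operators $\cO_{M,T}$ for different $M$ need not differ by compact operators, so no Fredholm determinant is available. We use the margin $T-T_0$ instead. A failure of observability in time $T$ produces many almost unobservable solutions in time $T_0$. They fill a fixed proportion of a finite-dimensional space which does not depend on $M$:

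\begin{proposition}\label{prop many}
Let $0<T_0<T$. There exist $L\ge\max\{T,\ell\}$, $D>0$ and subspaces $E_K\subset L^2(-L,L)^n$, $K\ge1$, with $1\le\dim E_K\le DK$, all depending only on $\Lambda,T_0,T$, with the following property. If \eqref{syst} is not exactly controllable in time $T$, then for every $\delta>0$ and all sufficiently large $K$ there is a subspace $W\subset\Lloc$, on which $\norm{\cdot}_L$ is a norm, such that $\dim W\ge K/2$ and
$$\cR_{T_0,L}(w;b_M)+\dist_{L^2(-L,L)^n}(w,E_K)\le\delta\norm{w}_L,\qquad\forall w\in W.$$
\end{proposition}

Normalized determinants on $E_K$ will then give a plurisubharmonic function with a logarithmic pole of weight at least $1/2$ at every bad parameter. To conclude we use the theorem of H\"ormander, Bombieri and Skoda, in the form \cite[Theorem 4.4.4]{Hor90}.

\begin{theorem}\label{thm HB}
Let $\varphi$ be plurisubharmonic on $\C^d$, with $e^{-\varphi}$ integrable near $\gamma^0$. Then there exists an entire function $F$ such that $F(\gamma^0)=1$ and $|F|^2e^{-\varphi}(1+|\gamma|^2)^{-3d}$ is integrable on $\C^d$.
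\end{theorem}

The solutions in Proposition \ref{prop many} are obtained by convolving the function $v$ of Lemma \ref{lem limit} with splines. Fix $a\in(0,1]$. Let $g_K$ be the convolution of $2K$ copies of $\frac{2K}a\mathbf 1_{(0,a/(2K))}$. It has integral $1$, is supported in $[0,a]$, and is symmetric about $a/2$. Differentiating $k$ distinct factors gives $\|g_K^{(k)}\|_{L^1}\le(4K/a)^k$ for $k<2K$.

For a complex polynomial $P$ of degree less than $K$, let $|P|$ be the sum of the moduli of its coefficients, and let $f_P=P(\partial_t/K)g_K$. Then
\begin{equation}\label{spline}
\|f_P^{(k)}\|_{L^1}\le(4/a)^K(4K/a)^k|P|,\qquad0\le k\le K.
\end{equation}
We need the following quantitative form of Titchmarsh's theorem, proved in Appendix \ref{app conv}.

\begin{lemma}\label{lem conv}
There exists $L_0>0$, depending only on $a$, with the following property. If $\phi\in C^0(\R)$ and $\min\supp\phi=0$, then for all sufficiently large $K$ and all $P$ of degree less than $K$,
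$$\norm{f_P*\phi}_{L^2(0,L_0)}\ge e^{-L_0K}|P|.$$
\end{lemma}

Only the threshold on $K$ depends on $\phi$. This is why the same spaces $E_K$ work for all couplings.

\begin{proof}[Proof of Proposition \ref{prop many}]
~
\begin{enumerate}[1)]
\item Let $a=\min\{1,(T-T_0)/2\}$, let $L_0$ be given by Lemma \ref{lem conv}, and set
$$L=T+\ell+L_0+2,\qquad L'=L+\ell+2,\qquad A=100a^{-2}e^{L_0}.$$
We define $E_K$ as the space of restrictions to $(-L,L)$ of the $2L'$-periodic trigonometric polynomials with values in $\C^n$ and frequencies in $[-AK,AK]$.

Assume that \eqref{syst} is not exactly controllable in time $T$, and write $b=b_M$. Let $b'$, $(\xi_j)$ and $v$ be given by Lemma \ref{lem limit} with $T'=T_0+a$. For $\deg P<K$, set
$$v_P=f_P(\cdot+a)*v.$$
Since $f_P(\cdot+a)$ is supported in $[-a,0]$, we have $v_P\in\cN_{T_0}(b')$. Below, $C$ may depend on $M$ and $v$, but not on $K$, $P$ or $\delta$.

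\item We claim that, for large $K$,
\begin{equation}\label{two bounds}
|P|\le e^{L_0K}\norm{v_P}_L,\qquad\norm{v_P}_{L'}\le C\norm{v_P}_L.
\end{equation}
Some component $v_i$ is not identically zero on $(-\ell-1,\ell+1)$. If $i>p$, then $t_0=\min\supp v_i$ belongs to $[0,\ell+1]$, and we apply Lemma \ref{lem conv} to $\phi=v_i(t_0+\cdot)$. If $i\le p$, then $t_0=\max\supp v_i$ belongs to $[-\ell-1,0]$. We then apply the lemma to $\phi=v_i(t_0-\cdot)$, noting that $f_P(a-\cdot)=f_{\check P}$ with $\check P(X)=P(-X)$. In both cases the interval on which $v_P$ is estimated lies in $(-L,L)$, and we get the first inequality.

Next, Lemma \ref{lem wp} applied to $e^{i\xi_jt}v_P$ gives, in view of \eqref{modul},
$$\norm{v_P}_{L'}\le C\left(\norm{v_P}_\ell+\cR_{0,L'}(v_P;b^{\xi_j})\right).$$
As $v_P$ is continuous, $b^{\xi_j}*v_P\to b'*v_P$ pointwise and boundedly on compact sets. The last term thus tends to $\cR_{0,L'}(v_P;b')=0$, which gives the second inequality.

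\item We now localize $v_P$ in frequency, using cut-off functions of Ehrenpreis type. Let $\chi_K=g_K*\mathbf 1_{(-L-\ell-1,L+\ell)}$. This function is supported in $(-L',L')$, equals $1$ on $[-L-\ell,L+\ell]$, and satisfies $|\chi_K^{(k)}|\le(4K/a)^k$ for $k\le K$. For $|\xi|\le K$ and large $K$, Leibniz's formula, \eqref{spline} and \eqref{two bounds} give
$$\norm{\partial_t^K\big(e^{i\xi t}\chi_Kv_P\big)}_{L^2(\R)}\le\Big(\frac{9K}a\Big)^K\Big(\frac4a\Big)^K|P|\norm{v}_{L'+1}\le\Big(\frac{AK}2\Big)^K\norm{v_P}_L.$$
Hence the part of $e^{i\xi t}\chi_Kv_P$ with frequencies outside $[-AK,AK]$ has norm at most $2^{-K}\norm{v_P}_L$. This holds both for the Fourier transform on $\R$ and for the Fourier series on $(-L',L')$. In particular,
\begin{equation}\label{dist}
\dist_{L^2(-L,L)^n}(e^{i\xi t}v_P,E_K)\le2^{-K}\norm{v_P}_L.
\end{equation}

\item It remains to return from $b'$ to $b$. By property (a), we can fix $\xi=\xi_j$ such that
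$$b^\xi-b'=\mu+\nu,$$
where $\mu$ has total variation at most $\delta$ and $\nu$ has no atoms. From now on $K\ge|\xi|$. Using \eqref{modul}, $v_P\in\cN_{T_0}(b')$ and \eqref{two bounds}, we obtain
\begin{equation}\label{resid}
\cR_{T_0,L}(e^{i\xi t}v_P;b)\le C\norm{(\mu+\nu)*(\chi_Kv_P)}_{L^2(\R)}\le C\delta\norm{v_P}_L+C\norm{\nu*(\chi_Kv_P)}_{L^2(\R)}.
\end{equation}
Consider the operator
$$S_K:\phi\in L^2(-L',L')^n\longmapsto\widehat\nu\,\widehat\phi\in L^2(-AK,AK)^m.$$
The square of its Hilbert--Schmidt norm is at most $C\int_{-AK}^{AK}|\widehat\nu|^2$. Since $\nu$ has no atoms, this is $o(K)$ by Wiener's lemma. Thus $S_K$ has only $o(K)$ singular values larger than $\delta$, and it has norm at most $\delta$ on a subspace of codimension $o(K)$.

For large $K$, the polynomials $P$ such that $\chi_Kv_P$ lies in this subspace form a space $\mathcal P$ of dimension at least $K/2$. For $P\in\mathcal P$, we bound the remaining frequencies by step 3) with $\xi=0$, and get
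$$\norm{\nu*(\chi_Kv_P)}_{L^2(\R)}\le C(\delta+2^{-K})\norm{v_P}_L.$$
Here we used that the total variation of $\nu$ is at most twice that of $b$. By \eqref{two bounds}, \eqref{dist} and \eqref{resid}, the space $W=\{e^{i\xi t}v_P:P\in\mathcal P\}$ has the required properties for large $K$, with $C\delta$ in place of $\delta$. As $\delta$ is arbitrary, this is enough. \qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem \ref{thm alt}}

\begin{enumerate}[1)]
\item Let $L$, $D$ and $E_K$ be given by Proposition \ref{prop many}. For $\gamma\in\C^d$, we write $\cZ_\gamma$, $\cE_\gamma$, $b_\gamma$ and $\cO_\gamma$ for $\cZ_M$, $\cE_M$, $b_M$ and $\cO_{M,T_0}$ with $M=M^\gamma$. By assumption, $\cO_{\gamma^0}$ has a bounded left inverse $\mathcal L$. On $L^2(-L,L)^n$ we define
$$\cA_\gamma=\Id-\cE_\gamma\cZ_\gamma+\cE_\gamma\mathcal L\cO_\gamma\cZ_\gamma.$$
By Lemma \ref{lem wp}, $\cA_\gamma$ is entire in $\gamma$ and $\norm{\cA_\gamma}\le Ce^{C|\gamma|}$. Clearly $\cA_{\gamma^0}=\Id$. Moreover, \eqref{energy} gives
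$$\norm{\cO_\gamma\cZ_\gamma w}_{L^2(0,T_0)}\le\norm{w_-}_{L^2(0,T_0)}+C_\gamma\cR_{0,L}(w;b_\gamma).$$
Using \eqref{energy} once more, we obtain
\begin{equation}\label{A small}
\norm{\cA_\gamma w}_L\le C_\gamma\cR_{T_0,L}(w;b_\gamma),\qquad\forall w\in\Lloc.
\end{equation}

\item Let $\Pi_K$ be the orthogonal projection onto $E_K$, and set
$$\varphi_K(\gamma)=\frac1K\log\left|\det\left(\Pi_K\cA_\gamma|_{E_K}\right)\right|.$$
These functions are plurisubharmonic. Since $\dim E_K\le DK$, they satisfy $\varphi_K\le C(1+|\gamma|)$ uniformly in $K$. On a neighbourhood of $\gamma^0$ where $\norm{\cA_\gamma-\Id}\le1/2$, they also satisfy $\varphi_K\ge-D\log2$. The upper semicontinuous regularization $\varphi$ of $\limsup_K\varphi_K$ is therefore plurisubharmonic, and it obeys the same two bounds.

\item Let $\gamma^1\in\R^d$ be such that the system with coupling $M^{\gamma^1}$ is not exactly controllable in time $T$. Let $0<\delta\le1/2$ and, for large $K$, let $W$ be given by Proposition \ref{prop many}. For $w\in W$ we have $\norm{w-\Pi_Kw}_L\le\delta\norm{w}_L$. Hence $\dim\Pi_KW\ge K/2$ and, by \eqref{A small},
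$$\norm{\cA_{\gamma^1}\Pi_Kw}_L\le C\delta\norm{\Pi_Kw}_L.$$
For $|\gamma-\gamma^1|\le1/2$, the operator $\Pi_K\cA_\gamma$ thus has norm at most $C$ on $E_K$, and at most $C(\delta+|\gamma-\gamma^1|)$ on $\Pi_KW$. Here $C\ge1$ does not depend on $K$ or $\delta$. We complete an orthonormal basis of $\Pi_KW$ into one of $E_K$ and apply Hadamard's inequality:
$$\left|\det\left(\Pi_K\cA_\gamma|_{E_K}\right)\right|\le C^{DK}\left(\delta+|\gamma-\gamma^1|\right)^{K/2}.$$
Letting $K\to+\infty$, regularizing, and then letting $\delta\to0$, we obtain
\begin{equation}\label{pole}
\varphi(\gamma)\le\frac12\log|\gamma-\gamma^1|+D\log C,\qquad|\gamma-\gamma^1|<1/2.
\end{equation}

\item We apply Theorem \ref{thm HB} to the function $4d\,\varphi$, which is bounded near $\gamma^0$. Since $\varphi\le C(1+|\gamma|)$, the mean value inequality on balls of radius $1$ shows that the resulting $F$ is of exponential type. Near any $\gamma^1$ as in step 3), inequality \eqref{pole} gives $e^{-4d\varphi}\ge c|\gamma-\gamma^1|^{-2d}$ with $c>0$. This function is not integrable near $\gamma^1$ in $\C^d$, so $F(\gamma^1)=0$. \qed
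\end{enumerate}

\subsection{Proofs of Corollary \ref{cor} and Theorem \ref{thm main}}

\begin{proof}[Proof of Corollary \ref{cor}]
~
\begin{enumerate}[1)]
\item Let $\gamma^0$ lie outside the set in (i). We apply Theorem \ref{thm alt} with two times strictly between $\Tinf(\Lambda,M^{\gamma^0},Q)$ and $T$. The resulting function vanishes on that set but not at $\gamma^0$. This proves (i).

\item Let $T_*$ be the infimum in (ii). Let $\mathcal U_k$ be the set of the couplings for which \eqref{syst} is exactly controllable in time $T_*+2/k$. It is open by Lemma \ref{lem wp} (iii). Choose $M'$ for which \eqref{syst} is exactly controllable in time $T_*+1/k$. By Theorem \ref{thm alt}, every line through $M'$ is contained in $\mathcal U_k$, except for a discrete set. Hence $\mathcal U_k$ is dense. The set of minimizers is $\bigcap_k\mathcal U_k$, and (ii) follows from Baire's theorem.

\item By \cite[Theorem 3.1]{HO21}, Theorem \ref{thm alt} applies to $M^\gamma=\gamma M$ with $\gamma^0=0$ and $T_0=\THO$. Jensen's formula bounds the number of zeros of $F$, which gives (iii). \qedhere
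\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}]
Assume (i) and let $\epsilon>0$. Since $\inf\tau=0$, the set of the $\gamma\in\R$ with $\Tinf(\Lambda,M_0+\gamma M_1,Q)\ge c+\epsilon$ is not the whole line. By Corollary \ref{cor} (i), a nonzero entire function vanishes on it. It thus has finitely many points in $[0,1]$.

Assume (ii). Then $\tau$ is bounded. Take $\kappa>\sup\tau$ and apply Theorem \ref{thm real} to $\tau/\kappa$, extended by zero. Dividing the speeds and the couplings by $\kappa$ multiplies the minimal time by $\kappa$, and we obtain (i).
\end{proof}

\appendix

\section{A lower bound for convolutions with splines}\label{app conv}

Here we prove Lemma \ref{lem conv}. We use the theorem of Ahlfors and Heins \cite{AH49} in the following form. Let $U\not\equiv0$ be holomorphic in $\{\operatorname{Re}s>0\}$ with $|U|\le1$, and let $\sigma$ be the supremum of $\log|U(s)|/\operatorname{Re}s$ on this half-plane. Then, for almost every $\theta\in(-\pi/2,\pi/2)$, we have $R^{-1}\log|U(Re^{i\theta})|\to\sigma\cos\theta$ as $R\to+\infty$.

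\begin{proof}[Proof of Lemma \ref{lem conv}]
~
\begin{enumerate}[1)]
\item Let $c_0\in(0,1]$ be the minimum of $|(1-e^{-s})/s|$ on the disc $|s|\le3/2$, and set
$$C_0=1+\log(30/c_0^2),\qquad L_0=C_0+\log(4/a)+1.$$
We replace $\phi$ by $\phi\mathbf 1_{(0,L_0)}$, which does not change $f_P*\phi$ on $(0,L_0)$. Let $V(s)=\int\phi(t)e^{-st}\,dt$ and $U=V/\norm{\phi}_{L^1}$. We have $\sigma=0$: if $\sigma<0$, the Paley--Wiener theorem would give $\supp\phi\subset[-\sigma,+\infty)$. Hence there is $\theta\in(0,\pi/3)$ such that, on the segment $\Sigma=[2,3]e^{i\theta}$, we have $|V(Ks)|\ge e^{-K}$ for all large $K$. Note that $\operatorname{Re}s\ge1$ on $\Sigma$.

\item By Bernstein's inequality on the growth of polynomials off a segment, $|P(s)|\le15^K\max_{s'\in\Sigma}|P(s')|$ for $|s|=1$. By Cauchy's estimates and $K\le2^K$, there is then $s\in\Sigma$ with $|P(s)|\ge30^{-K}|P|$. At this point,
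$$\left|\int(f_P*\phi)(t)e^{-Kst}\,dt\right|=|P(s)|\left|\frac{1-e^{-as/2}}{as/2}\right|^{2K}|V(Ks)|\ge e^{-C_0K}|P|.$$

\item Splitting the integral at $L_0$ and using \eqref{spline}, we bound it from above by
$$\norm{f_P*\phi}_{L^2(0,L_0)}+e^{-L_0K}(4/a)^K|P|\norm{\phi}_{L^1}.$$
The last term equals $e^{-(C_0+1)K}|P|\norm{\phi}_{L^1}$. For large $K$, it follows that
$$\norm{f_P*\phi}_{L^2(0,L_0)}\ge\tfrac12e^{-C_0K}|P|\ge e^{-L_0K}|P|,$$
as claimed. \qedhere
\end{enumerate}
\end{proof}

\section{A counterexample with two intervals of coincidence}\label{app two}

\begin{proof}[Proof of Theorem \ref{thm two}]
~
\begin{enumerate}[1)]
\item Let $\rho_1,\rho_2,\rho_3\in C^\infty([0,1])$ be nonnegative, of integral $1$, and positive exactly on $[0,1/5)$, $(2/5,3/5)$ and $(4/5,1]$, respectively. Set
$$\psi(x)=\int_0^x\big(\alpha\rho_1+(1-2\alpha)\rho_2+\alpha\rho_3\big),\qquad\Lambda_\alpha=\diag\Big(-1,\ \frac{-1}{1+\psi'},\ \frac1{1+\psi'},\ 1\Big).$$
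The speeds are distinct outside $I_1=[1/5,2/5]$ and $I_2=[3/5,4/5]$, where $\psi=\alpha$ and $\psi=1-\alpha$, respectively. Since $\psi(1)=1$, the times $T_i$ are as announced. We have $c_1(Q)=1$ and $c_2(Q)=2$, so $\THO=3$.

Let $f$ be smooth and supported in $I_1\cup I_2$, with integral $-1/2$ on each of these intervals. The matrix $M$ has the entries $m_{21}=m_{34}=f$, and all its other entries are zero.

\item For the coupling $\gamma M$, the only nonzero entries of $G$ in \eqref{adj} are $g_{12}=-\gamma f$ and $g_{43}=\gamma f$. Integration along the characteristics gives
\begin{align*}
z_2(t,0)&=w_2(t-2),& z_1(t,0)&=w_1(t-1)+\gamma\int_0^1f(x)\,w_2(t-2+\psi(x))\,dx,\\
w_3(t)&=z_3(t-2,0),& w_4(t)&=z_4(t-1,0)+\gamma\int_0^1f(x)\,z_3(t-1-\psi(x),0)\,dx.
\end{align*}
Since $Q$ is invertible, the elements of $\cN_0(b_{\gamma M})$ satisfy $h=0$ on $\R$, that is, $z_3=-z_2$ and $z_4=-z_1-z_2$ at $x=0$. This amounts to
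$$w_3(t)=-w_2(t-4),\qquad w_4(t)=-w_1(t-2)-(\nu*w_2)(t-3),$$
where
$$\nu=\delta_0-\frac\gamma2\left(\delta_\alpha+\delta_{\alpha-1}+\delta_{-\alpha}+\delta_{1-\alpha}\right).$$
The conditions $w_+=0$ for $t>0$ and $w_-=0$ for $t<0$ force $w_2$ to be supported in $[-4,0]$, and they determine $w_1$ outside $(-2,0)$. They leave $w_1|_{(-2,0)}$ and $w_2|_{(-4,0)}$ free. By Lemma \ref{lem wp}, the $L^2$ norm of this pair is equivalent to $\norm{z(0,\cdot)}_H$.

\item Let $T=3+a$ with $|a|<1$. The observation of $w_3$ gives $w_2$ on $(-4,a-1)$. The observation of $w_4$ on $(2,T)$ gives $\nu*w_2$ on $(-1,a)$. The observation of $w_4$ on $(0,2)$ gives $w_1$ once $w_2$ is known, and it can be cancelled by the choice of $w_1$. After a translation by $1$, we see that \eqref{obs} is equivalent to
\begin{equation}\label{reduced}
\norm{g}_{L^2(a,1)}\le C\norm{\nu*g}_{L^2(0,1+a)},\qquad\forall g\in L^2(a,1),
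\end{equation}
where $g$ is extended by zero. Let $S$ be the unitary operator on $L^2(0,1)$ given by $Sg(t)=g((t-\alpha)\bmod1)$. If $g$ is supported in $[0,1]$, then
$$\nu*g=g-\frac\gamma2\left(S+S^{-1}\right)g\quad\text{on }(0,1).$$
The operator $(S+S^{-1})/2$ is diagonal in the Fourier basis, with eigenvalues $\cos(2\pi k\alpha)$, $k\in\Z$. For irrational $\alpha$ they are dense in $[-1,1]$. Taking $a=0$, we obtain (i).

\item Let $\alpha$ be arbitrary, $-1<a<0$ and $|\gamma|<1$. Then there is $g\in L^2(0,1)$ with $\nu*g=\mathbf 1_{(1+a,1)}$ on $(0,1)$, so \eqref{reduced} fails. An entire function that vanishes on $(-1,1)$ is zero. By Theorem \ref{thm alt}, it follows that $\Tinf(\Lambda_\alpha,\gamma M,Q)\ge3$ for every $\gamma\in\R$.

\item Finally, let $\gamma=1$ and $0<a<1$. For $g\in L^2(a,1)$ we have
$$\langle\nu*g,g\rangle_{L^2(0,1)}=\tfrac12\norm{g-Sg}_{L^2(0,1)}^2.$$
If $a>\vartheta(\alpha)$, finitely many arcs $(0,a)+k\alpha$, $0\le k\le k_0$, cover $\R/\Z$. As $S^kg$ vanishes on the $k$-th arc,
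$$\norm{g}_{L^2(0,1)}\le\sum_{k=0}^{k_0}\|g-S^kg\|_{L^2(0,1)}\le C\norm{g-Sg}_{L^2(0,1)},$$
and \eqref{reduced} follows from the Cauchy--Schwarz inequality.

If $a<\vartheta(\alpha)=1/q$, let $g$ be the indicator function of $(0,1)\setminus([0,a]+q^{-1}\Z)$. Then $g\ne0$ and $Sg=g$, so $\nu*g=0$ on $(0,1)$. Since $\nu$ is supported in $q^{-1}\Z$, we also have $\nu*g=0$ on $(1,1+a)$. Thus \eqref{reduced} fails. Together with step 4), this proves (ii). \qedhere
\end{enumerate}
\end{proof}

\end{document}
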